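# A Short Proof for Finite Horizon Impulse Control of Feller Processes with Decision Lag and Execution Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Palczewski and Stettner on finite horizon impulse control of a weak Feller process with a positive decision lag and an arbitrary execution delay. For bounded continuous rewards, a continuous impulse map and a compact set of actions, the value function is bounded and continuous, and an optimal strategy exists. We show that optimal stopping preserves the class of bounded upper semicontinuous functions that are equicontinuous in the state. Lag and delay then enter only through the compactness of the set of admissible records of orders and executions, and one backward induction solves the problem.

**Keywords:** impulse control, decision lag, execution delay, Feller Markov process, optimal stopping

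## 1. Introduction

In finance and inventory management an order often takes effect after a delay $\Delta$, and successive orders must be separated by a lag $h$. Impulse control of Markov processes with delay goes back to Robin [14, 15]. Øksendal and Sulem [9] treated jump diffusions with $\Delta=h$. Bruder and Pham [5] treated diffusions with $\Delta$ an integer multiple of $h$, so that several orders may be pending. Li and Yong [7] studied diffusions with a lag and no delay.

Palczewski and Stettner [10, Theorem 5.1] removed the relation between $\Delta$ and $h$. For a weak Feller process, $h>0$, bounded continuous rewards, a continuous impulse map and a compact action set, they proved that the finite horizon value function is bounded and continuous and that an optimal strategy exists. We know of no other proof in this generality. Theirs develops separate stopping theories for right-continuous and left-continuous rewards. It then follows the position and sign of every discontinuity through a doubly indexed system of value functions, with several cases for the next event.

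The present proof of the same theorem never locates a discontinuity. It has three ingredients.

1. If a bounded reward is upper semicontinuous, and equicontinuous in the state, then a bounded number of stopping dates is almost as good as all of them. The dates depend on the parameters of the problem, but their number does not. Hence the value function inherits both properties.
2. The losses from optimality add under the minimum and maximum of two stopping times. Hence the lower limit of a rapidly maximizing sequence of stopping times is optimal.
3. The admissible chronological records of orders and executions form a compact set. The problem can be solved by induction on the length of the record, with the same step throughout.

Several of the ideas are borrowed. Rounding a stopping time upwards is the method of Mackevicius [8] and of [10]; here the fixed grid is replaced by dates adapted to the reward. Lemma 2.1 contains standard facts that also appear in [10, Section 2], and the removal of the running reward follows the proof of [10, Theorem 3.10]. Pending orders are state variables in [5, 10], and Perninge [12] indexes value processes by the history of the control.

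Upper semicontinuity is a classical condition in optimal stopping, see Bismut and Skalli [3], Bassan and Ceci [1], and Kobylanski and Quenez [6]. Regragui, Vanmaele and Benth [13] propagate it through a recursion for swing options with waiting times. There the price is uncontrolled, there is no delay, and the stopping results are taken from [1, 6]. The second ingredient is a familiar device from the minimization of submodular functionals, and we claim no novelty for it. Pennanen and Perkkiö [11] give a different existence proof that also avoids continuous-time Snell envelopes.

Section 2 introduces the class of functions, Section 3 proves the stopping theorem, and Section 4 states and proves the main result, Theorem 4.1. No result of [10] is used, and no theorem of continuous-time optimal stopping.

## 2. Weak Feller processes and regular functions

Let $E$ be a locally compact separable metric space and fix $T>0$. Write $\mathcal C$ for the bounded continuous functions on $E$, $\mathcal C_0$ for those vanishing at infinity, and $\|\cdot\|$ for the supremum norm. Unless stated otherwise, $\mathcal C$ carries the metrizable topology of uniform convergence on compact sets. Throughout, $X$ is a right-continuous Markov process on $E$ whose semigroup satisfies $P_t1=1$ and the weak Feller property $P_t\mathcal C_0\subseteq\mathcal C_0$.

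We quote two textbook results.

**(F)** [4, Section I.9] The semigroup is strongly continuous on $\mathcal C_0$. The process can be realized on the space $\mathbb D$ of càdlàg paths, with laws $\mathbb P^x$, and is strong Markov for the right-continuous canonical filtration. It is quasi-left continuous: if uniformly bounded stopping times $\tau_j$ increase to $\tau$, then $X(\tau_j)\to X(\tau)$ a.s.

**(S)** [2, Proposition 7.33] Let $Z$ be metrizable, $A$ compact metrizable, $S\subseteq Z\times A$ closed, and $u:S\to\mathbb R$ upper semicontinuous. Then $z\mapsto\max\{u(z,a):(z,a)\in S\}$ is upper semicontinuous on the projection of $S$, which is closed, and the maximum is attained at a Borel function $a(z)$.

A *copy of $X$* is a càdlàg process $Y$, adapted to a right-continuous filtration $(\mathcal G_t)$, such that for every bounded stopping time $\tau$ the conditional law of $Y(\tau+\cdot)$ given $\mathcal G_\tau$ is $\mathbb P^{Y(\tau)}$.

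**LEMMA 2.1**

*i) If $\mathcal K\subset\mathcal C$ is uniformly bounded, then $(t,\phi,x)\mapsto P_t\phi(x)$ is continuous on $[0,T]\times\mathcal K\times E$.*

*ii) For every compact $K\subseteq E$ and $\varepsilon>0$ there is a compact $L\subseteq E$ such that $\mathbb P^x\{X(\tau)\notin L\}\le\varepsilon$ for all $x\in K$ and all stopping times $\tau\le T$.*

***Proof.*** (i) Let $(t_n,\phi_n,x_n)\to(t,\phi,x)$. Choose a continuous $u:E\to[0,1]$ with compact support and $P_tu(x)>1-\varepsilon$. Then $u\phi_n\to u\phi$ uniformly, so strong continuity gives
$$P_{t_n}(u\phi_n)(x_n)\to P_t(u\phi)(x),\qquad P_{t_n}u(x_n)\to P_tu(x).$$
By the second limit, dropping the factor $u$ in the first changes each side by at most $\varepsilon\sup_n\|\phi_n\|$ for large $n$.

(ii) Take $\phi_j\in\mathcal C_0$ with $0\le\phi_j\uparrow1$ and put $u_j=\int_0^\infty e^{-t}P_t\phi_j\,dt\in\mathcal C_0$. Then $u_j\uparrow 1$, uniformly on $K$ by Dini's theorem. For the compact set $L=\{u_j\ge\frac12\}$ the strong Markov property gives
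$$\tfrac12e^{-T}\,\mathbb P^x\{X(\tau)\notin L\}\le\mathbb E^x\big\{e^{-\tau}(1-u_j)(X(\tau))\big\}=\mathbb E^x\int_\tau^\infty e^{-t}(1-\phi_j)(X(t))\,dt\le1-u_j(x).$$
It remains to take $j$ large. ■

Let $D$ be a compact metric space. We call $F:D\times E\to\mathbb R$ *regular on $D$* if it is bounded and upper semicontinuous, and the functions $F_p=F(p,\cdot)$, $p\in D$, are equicontinuous. Since $D$ is compact, the last condition is equivalent to
$$F(p_n,x_n)-F(p_n,x)\to0\quad\text{whenever }(p_n,x_n)\to(p,x).\tag{1}$$
By the Arzelà–Ascoli theorem, the closure $\mathcal K_F$ of $\{F_p:p\in D\}$ in $\mathcal C$ is compact. Upper semicontinuity gives
$$p_n\to p,\quad F_{p_n}\to\phi\qquad\Longrightarrow\qquad\phi\le F_p.\tag{2}$$
Bounded continuous functions are regular, as are sums and maxima of two regular functions. So is a bounded function that is a limit of regular functions, uniformly on $D\times K$ for each compact $K$.

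**LEMMA 2.2** *Let $F$ be regular on $D$.*

*i) If $D'$ is compact metric and $q:D'\to D$, $\gamma:D'\times E\to E$ are continuous, then $F(q(p),\gamma(p,x))$ is regular on $D'$.*

*ii) If $t:D\to[0,T]$ is continuous, then $P_{t(p)}F_p(x)$ is regular on $D$.*

*iii) If $D\subseteq B\times A$ with $B,A$ compact metric, then $\max\{F(b,a,x):(b,a)\in D\}$ is regular on the projection of $D$ to $B$. The maximum is attained at a Borel function $a(b,x)$.*

***Proof.*** Let $(p_n,x_n)\to(p,x)$. In (i), upper semicontinuity is clear. Both $\gamma(p_n,x_n)$ and $\gamma(p_n,x)$ tend to $\gamma(p,x)$, so (1) follows from the equicontinuity of $F$ at that point.

In (ii), every subsequence has a further subsequence along which $F_{p_n}$ converges to some $\phi$. Along it, by Lemma 2.1(i) and (2), both $P_{t(p_n)}F_{p_n}(x_n)$ and $P_{t(p_n)}F_{p_n}(x)$ tend to $P_{t(p)}\phi(x)\le P_{t(p)}F_p(x)$. This gives (1) and upper semicontinuity.

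In (iii), taking maxima preserves equicontinuity, and the rest is (S). ■

## 3. Optimal stopping of regular functionals

Let $B$ be a compact metric space of parameters. Let $D\subseteq B\times[0,T]$ be compact, with non-empty sections $D_b=\{t:(b,t)\in D\}$, and let $F$ be regular on $D$. Define
$$w(b,x)=\sup_{\tau\in D_b}\mathbb E^xF(b,\tau,X(\tau)),$$
where the supremum is over stopping times with values in $D_b$. In this section $Y$ denotes an arbitrary copy of $X$, and $\beta$ an arbitrary $\mathcal G_0$-measurable random element of $B$.

**THEOREM 3.1** *Under these assumptions:*

*i) The function $w$ is regular on $B$.*

*ii) Every stopping time $\tau$ with values in $D_\beta$ satisfies*
$$\mathbb E F(\beta,\tau,Y(\tau))\le\mathbb E\,w(\beta,Y(0)).\tag{3}$$

*iii) There is a Borel map $\rho:B\times\mathbb D\to[0,T]$ such that, for all $Y$ and $\beta$, the time $\rho(\beta,Y)$ is a stopping time with values in $D_\beta$ and gives equality in (3).*

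We first allow only finitely many dates. For $\mathbf t=(t_1\le\dots\le t_n)$ in $D_b$ put
$$U_n=F_{b,t_n},\qquad U_i=\max\big(F_{b,t_i},\,P_{t_{i+1}-t_i}U_{i+1}\big),\qquad W_n(b,\mathbf t,x)=P_{t_1}U_1(x).$$
By Lemma 2.2, $W_n$ is regular on the compact set of such pairs $(b,\mathbf t)$, and $w_n(b,x)=\max_{\mathbf t}W_n(b,\mathbf t,x)$ is regular on $B$.

If the dates are $\mathcal G_0$-measurable and lie in $D_\beta$, the Markov property gives
$$U_i(Y(t_i))=\max\Big(F(\beta,t_i,Y(t_i)),\ \mathbb E\big\{U_{i+1}(Y(t_{i+1}))\,\big|\,\mathcal G_{t_i}\big\}\Big).$$
By backward induction, a stopping time with values among these dates earns at most $\mathbb EW_n(\beta,\mathbf t,Y(0))$. Equality holds for the *discrete rule*, which stops at the first $t_i$ with $U_i(Y(t_i))=F(\beta,t_i,Y(t_i))$. In particular $W_n\le w_n\le w$.

The next lemma is the main step.

**LEMMA 3.2** *For every compact $L\subseteq E$ and $\varepsilon>0$ there are $n$ and Borel dates $\mathbf t(b)=(t_1(b)\le\dots\le t_n(b))$ in $D_b$ such that, for all $Y$, $\beta$ and all stopping times $\tau$ with values in $D_\beta$,*
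$$\mathbb EF(\beta,\tau,Y(\tau))\le\mathbb EW_n(\beta,\mathbf t(\beta),Y(0))+\varepsilon+2\|F\|\,\mathbb P\{Y(\tau)\notin L\}.\tag{4}$$

***Proof.*** Let $Q$ be the closure of $\{(b,t,F_{b,t}):(b,t)\in D\}$ in the compact space $D\times\mathcal K_F$. By (2), every $(b,t,\phi)\in Q$ has $\phi\le F_{b,t}$. By Lemma 2.1(i), the quantity
$$\sup_{y\in L}\big|P_{|t'-t|}\phi'(y)-\phi(y)\big|\tag{5}$$
is a continuous function of the pair $\big((b,t,\phi),(b',t',\phi')\big)\in Q\times Q$, and it vanishes on the diagonal. We can therefore cover $Q$ by closed subsets $Q_1,\dots,Q_n$ so small that (5) is at most $\varepsilon$ on each $Q_i\times Q_i$.

Let $t_i(b)$ be the largest $t$ such that $(b,t,\phi)\in Q_i$ for some $\phi$. If there is none, put $t_i(b)=\max D_b$. These functions are Borel by (S).

Given $(b,t)\in D$, choose $i$ with $(b,t,F_{b,t})\in Q_i$, and then $\phi$ with $(b,t_i(b),\phi)\in Q_i$. We have $t_i(b)\ge t$, $\phi\le F_{b,t_i(b)}$, and $F_{b,t}\le\varepsilon+P_{t_i(b)-t}\phi$ on $L$. Hence
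$$F(b,t,y)\le\varepsilon+\max_{i:\,t_i(b)\ge t}P_{t_i(b)-t}F_{b,t_i(b)}(y),\qquad(b,t)\in D,\ y\in L.\tag{6}$$
Sorting the dates does not affect (6).

Let $\hat\tau$ be the earliest date attaining the maximum in (6) at $(b,t,y)=(\beta,\tau,Y(\tau))$. It is $\mathcal G_\tau$-measurable and not smaller than $\tau$, so it is a stopping time. By the strong Markov property, the expectation of that maximum equals $\mathbb EF(\beta,\hat\tau,Y(\hat\tau))$, which is at most $\mathbb EW_n(\beta,\mathbf t(\beta),Y(0))$. On $\{Y(\tau)\notin L\}$ inequality (6) fails by at most $2\|F\|$. This proves (4). ■

***Proof of Theorem 3.1.*** (i) Let $K_j$ be compact sets whose interiors increase to $E$. Apply Lemma 3.2 to $X$, with $L$ given by Lemma 2.1(ii) for $K_j$. For each $j$ this yields $n_j$ and Borel dates $\mathbf t^j(b)$ such that
$$w(b,x)-2^{-j}\le W_{n_j}(b,\mathbf t^j(b),x)\le w_{n_j}(b,x)\le w(b,x),\qquad b\in B,\ x\in K_j.\tag{7}$$
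Thus $w$ is the limit of the regular functions $w_{n_j}$, uniformly on $B\times K$ for each compact $K$, and it is regular.

(ii) In (4) use $W_n\le w$, and let $L\uparrow E$ and $\varepsilon\downarrow0$.

(iii) Let $\rho_j(b,\cdot)$ be the discrete rule for the dates $\mathbf t^j(b)$, and put $\rho=\liminf_j\rho_j$. This map is Borel. Since $D_b$ is closed and the filtration is right-continuous, $\rho(\beta,Y)$ is a stopping time with values in $D_\beta$.

Fix $(b,x)$. For a stopping time $\tau$ of $X$ with values in $D_b$, define its loss
$$\ell(\tau)=w(b,x)-\mathbb E^xF(b,\tau,X(\tau))\ge0.$$
On every path the pair $\{\tau\wedge\tau',\tau\vee\tau'\}$ equals the pair $\{\tau,\tau'\}$. Therefore
$$\ell(\tau\wedge\tau')\le\ell(\tau\wedge\tau')+\ell(\tau\vee\tau')=\ell(\tau)+\ell(\tau').\tag{8}$$
If $\tau_j\to\tau$ monotonically, then $X(\tau_j)\to X(\tau)$ a.s., by right continuity or quasi-left continuity. Upper semicontinuity of $F$ and Fatou's lemma then give $\ell(\tau)\le\liminf_j\ell(\tau_j)$.

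By (7), $\ell(\rho_j)\le2^{-j}$ once $x\in K_j$. So (8) and a decreasing limit give $\ell(\inf_{j\ge k}\rho_j)\le2^{1-k}$ for large $k$. An increasing limit gives $\ell(\rho)=0$. This is equality in (3) for $X$ and every deterministic $(b,x)$. The general case follows by conditioning on $\mathcal G_0$. ■

## 4. Impulse control with lag and delay

Fix a lag $h>0$, a delay $\Delta\ge0$, a discount rate $\alpha\ge0$ and a non-empty compact metric space $\Theta$ of actions. The assumptions are those of [10]:

(A1) The rewards $c:E\times\Theta\to\mathbb R$, $f:[0,T]\times E\to\mathbb R$, $g:E\to\mathbb R$ are bounded and continuous.

(A2) The impulse map $\Gamma:E\times\Theta\to E$ is continuous.

A strategy $\Pi\in\mathcal A(x)$ consists of stopping times $\tau_i\le\infty$ of a right-continuous filtration $(\mathcal F_t)$, with $\tau_{i+1}\ge\tau_i+h$, and of $\mathcal F_{\tau_i}$-measurable actions $\xi_i\in\Theta$. The $i$-th order is executed at $\theta_i=\tau_i+\Delta$, and we put $\theta_0=0$. The controlled process is made of càdlàg segments $(X_i(t))_{t\ge\theta_i}$:
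$$X_0(0)=x,\qquad X_i(\theta_i)=\Gamma(X_{i-1}(\theta_i),\xi_i),\qquad X^\Pi(t)=X_i(t)\ \text{ for }\theta_i\le t<\theta_{i+1}.$$
Each segment evolves as $X$:

**(M)** For every bounded stopping time $\sigma$, on $\{\theta_i\le\sigma\}$ the variable $X_i(\sigma)$ is $\mathcal F_\sigma$-measurable, and the conditional law of $X_i(\sigma+\cdot)$ given $\mathcal F_\sigma$ is $\mathbb P^{X_i(\sigma)}$.

The standard construction [14, 15], used in [10], has this property. One samples $X_0$ and follows it until the first execution. One then adjoins $X_1$, whose conditional law given everything sampled so far is that of $X$ started from the shifted state, and so on. The filtration is the right-continuous one generated by the segments. Each starting state is known when its segment starts, so Fubini's theorem gives (M) at deterministic times. The Feller property extends it to stopping times by the usual approximation from above.

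Our upper bound holds for every system satisfying (M), and our optimal strategy lives in the standard construction. So it does not matter which of the two classes is taken as $\mathcal A(x)$.

The functional and the value function are
$$J(x,\Pi)=\mathbb E\Big\{\int_0^Te^{-\alpha t}f(t,X^\Pi(t))\,dt+e^{-\alpha T}g(X^\Pi(T))+\sum_{i\ge1}1_{\{\theta_i\le T\}}e^{-\alpha\theta_i}c(X_{i-1}(\theta_i),\xi_i)\Big\},$$
$$v(x)=\sup_{\Pi\in\mathcal A(x)}J(x,\Pi).$$
As in the recursion of [10], $g$ is evaluated after an impulse executed at time $T$; see Remark 4.3.

**THEOREM 4.1** ([10, Theorem 5.1]) *Let $X$ be weak Feller, $\Theta$ compact, $h>0$ and $\Delta\ge0$, and suppose that (A1) and (A2) hold.*

*i) The function $v$ is bounded and continuous.*

*ii) For each $x\in E$ some $\Pi^*\in\mathcal A(x)$ satisfies $J(x,\Pi^*)=v(x)$.*

### 4.1. Reduction to records

At most $N=\lfloor T/h\rfloor+1$ orders are executed by time $T$. We first absorb $f$ and $g$ into the impulse reward. Put
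$$H(t,y)=\int_t^Te^{-\alpha s}P_{s-t}f(s,\cdot)(y)\,ds+e^{-\alpha T}P_{T-t}g(y),$$
$$\tilde c(t,y,\xi)=e^{-\alpha t}c(y,\xi)+H(t,\Gamma(y,\xi))-H(t,y).$$
Both functions are bounded and continuous by Lemma 2.1(i).

Let $R_i$ be the running plus terminal reward of the path that follows $X^\Pi$ before $\theta_i$ and $X_i$ from then on. Then $\mathbb ER_0=H(0,x)$, and $R_N$ is the running plus terminal reward of $X^\Pi$. The paths defining $R_i$ and $R_{i-1}$ agree before $\theta_i$, so (M) gives
$$\mathbb E\{R_i-R_{i-1}\}=\mathbb E\Big\{1_{\{\theta_i\le T\}}\big(H(\theta_i,X_i(\theta_i))-H(\theta_i,X_{i-1}(\theta_i))\big)\Big\}.$$
Summing over $i$, we obtain
$$J(x,\Pi)=H(0,x)+\mathbb E\sum_{i=1}^N1_{\{\theta_i\le T\}}\,\tilde c(\theta_i,X_{i-1}(\theta_i),\xi_i).\tag{9}$$

Next we treat orders and executions as events of a single kind. Let
$$A=\big(\Theta\times\{\mathrm{ord},\mathrm{exe}\}\big)\cup\{\partial\}$$
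be the compact space of marks, where $\partial$ is an isolated blank. Take $0\le n\le N$, actions $\xi_1,\dots,\xi_n$, and times $t_1,\dots,t_n\in[0,T-\Delta]$ with $t_{i+1}\ge t_i+h$. Form the entries
$$\big(t_i,(\xi_i,\mathrm{ord})\big),\qquad\big(t_i+\Delta,(\xi_i,\mathrm{exe})\big),\qquad i=1,\dots,n,$$
and add $2(N-n)$ copies of $(T,\partial)$. A *record* is an arrangement of these $2N$ entries by non-decreasing time, in which every order precedes its execution.

For a fixed $n$ and a fixed permutation of the entries, the records form a continuous image of a compact set. Hence the set of all records is compact, and it is non-empty because $n=0$ is allowed. Let $B_k$ be the compact set of initial parts of records of length $k$. In particular, $B_0$ is a single point and $B_{2N}$ is the set of records.

An entry $(t,a)$ moves the state from $y$ to $\gamma(y,a)$ and earns $r(t,y,a)$, where
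$$(\gamma,r)=\begin{cases}\big(\Gamma(y,\xi),\ \tilde c(t,y,\xi)\big),&a=(\xi,\mathrm{exe}),\\(y,\ 0),&\text{otherwise.}\end{cases}$$
Both functions are continuous, and $r$ is bounded.

### 4.2. Solution of the stopping problems

For $b\in B_k$ let $s(b)$ be the time of the last entry, with $s=0$ on $B_0$. Write $b*(t,a)$ for $b$ followed by the entry $(s(b)+t,a)$. For $k<2N$ the set
$$S_k=\{(b,t,a)\in B_k\times[0,T]\times A:\ b*(t,a)\in B_{k+1}\}$$
is compact. Its projection $D_k\subseteq B_k\times[0,T]$ has non-empty sections, since every $b\in B_k$ begins some record. Put $V_{2N}=0$ and, for $k=2N-1,\dots,0$,
$$F_k(b,t,y)=\max_{a:\,(b,t,a)\in S_k}\Big\{r(s(b)+t,y,a)+V_{k+1}\big(b*(t,a),\gamma(y,a)\big)\Big\},\tag{10}$$
$$V_k(b,y)=\sup_{\tau\in(D_k)_b}\mathbb E^yF_k(b,\tau,X(\tau)).\tag{11}$$

**LEMMA 4.2** *Each $F_k$ is regular on $D_k$, and each $V_k$ is regular on $B_k$. The maximum in (10) is attained at a Borel function $a_k^*(b,t,y)$.*

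***Proof.*** Suppose $V_{k+1}$ is regular. The expression in braces in (10) is regular on $S_k$ by Lemma 2.2(i). Lemma 2.2(iii) gives the regularity of $F_k$ and the function $a_k^*$. Theorem 3.1(i) gives the regularity of $V_k$. ■

We write $\rho_k^*$ for the optimal rule that Theorem 3.1(iii) provides for (11).

### 4.3. Proof of the main theorem and remarks

***Proof of Theorem 4.1.*** We show that $v(x)=H(0,x)+V_0(x)$ and that this value is attained. Part (i) then follows from Lemma 4.2.

*Upper bound.* Let $\Pi\in\mathcal A(x)$. List the first order, the first execution, the second order, and so on up to the $N$-th execution. Replace the $i$-th pair by two blanks $(T,\partial)$ if $\theta_i>T$. Sort the list by time, keeping the listed order in ties. The result is a random record $(\sigma_k,a_k)_{k\le2N}$. Put $\sigma_0=0$, and let $\beta_k\in B_k$ consist of the first $k$ entries.

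The entries with times up to $t$ are known at time $t$. Hence $\sigma_k$ is a stopping time and $\beta_k$ is $\mathcal F_{\sigma_k}$-measurable. Let $j_k$ be the number of executions in $\beta_k$, and put
$$Y_k(t)=X_{j_k}(\sigma_k+t),\qquad\eta_k=\sigma_{k+1}-\sigma_k.$$
By (M), $Y_k$ is a copy of $X$ for the filtration $(\mathcal F_{\sigma_k+t})_{t\ge0}$, and $\eta_k$ is a stopping time of this filtration. Moreover,
$$(\beta_k,\eta_k,a_{k+1})\in S_k,\qquad Y_{k+1}(0)=\gamma(Y_k(\eta_k),a_{k+1}).$$
So (10) and Theorem 3.1(ii) give
$$\mathbb E\Big\{r(\sigma_{k+1},Y_k(\eta_k),a_{k+1})+V_{k+1}(\beta_{k+1},Y_{k+1}(0))\Big\}\le\mathbb EF_k(\beta_k,\eta_k,Y_k(\eta_k))\le\mathbb EV_k(\beta_k,Y_k(0)).\tag{12}$$
Sum over $k=0,\dots,2N-1$. The terms $r$ add up to the sum in (9), so $J(x,\Pi)\le H(0,x)+V_0(x)$.

*An optimal strategy.* We build the record and the process together, starting from the empty record $\beta_0$ and $Y_0=X_0$. Given $\beta_k\in B_k$ and the current segment $Y_k$, seen from time $\sigma_k=s(\beta_k)$, put
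$$\eta_k=\rho_k^*(\beta_k,Y_k),\qquad a_{k+1}=a_k^*(\beta_k,\eta_k,Y_k(\eta_k)),\qquad\beta_{k+1}=\beta_k*(\eta_k,a_{k+1})\in B_{k+1}.$$
If $a_{k+1}$ is an execution, start a new segment from $\gamma(Y_k(\eta_k),a_{k+1})$, as in the standard construction. Otherwise keep the current segment. By induction, each $\sigma_k$ is a stopping time and $\beta_k$ is $\mathcal F_{\sigma_k}$-measurable.

Let $(\tau_i,\xi_i)$ be the time and action of the $i$-th order in $\beta_{2N}$. If there is no such order, put $\tau_i=\infty$ and take a fixed action. The event that entry $k$ is the $i$-th order belongs to $\mathcal F_{\sigma_k}$. Hence $\tau_i$ is a stopping time and $\xi_i$ is $\mathcal F_{\tau_i}$-measurable.

Since $\beta_{2N}$ is a record, $\tau_{i+1}\ge\tau_i+h$, and its $i$-th execution takes place at $\tau_i+\Delta$ with action $\xi_i$. We have therefore constructed a strategy $\Pi^*\in\mathcal A(x)$ together with its controlled process. For these entries both inequalities in (12) are equalities, by the choice of $a_k^*$ and $\rho_k^*$. Summing and using (9), we get $J(x,\Pi^*)=H(0,x)+V_0(x)$. ■

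**REMARK 4.3** The displayed definition of the segments in [10] keeps the pre-impulse value at an execution time, whereas equations (44)–(49) there evaluate $g$ after the shift. The second convention, which we follow, is needed for part (ii). Take a constant process on $E=\{0,1\}$ with $x=0$, $T=1$, $\alpha=\Delta=0$, $c=0$, $\Gamma\equiv1$, $f(t,y)=-y$ and $g(y)=y$. Under the first convention, a first impulse at time $t<1$ earns $t$, while an impulse at time $1$, or none, earns $0$. The supremum is then not attained.

**REMARK 4.4** The paper [10] also describes the discontinuities of its auxiliary value functions and identifies optimal stopping times as hitting times. These facts are not part of Theorem 4.1, and we do not reprove them. On the other hand, the induction above uses only the compactness of the set of records. It applies unchanged if orders are confined to a given closed set of times.
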